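# Minimax estimation of misclassification probability for the multi-class Euclidean distance classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe, Seo and Hyodo [18] proposed an estimator of the misclassification probability of the multi-class Euclidean distance classifier for covariance matrices without a strong spike. We ask how accurate any estimator can be, and whether that assumption is needed. Let the number of classes be fixed, the sample sizes be of order $n$, and the covariance matrices be comparable to a matrix $\Sigma$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. With unrestricted means and a variance bound on quadratic forms, the minimax mean squared error has order $1/n+\lambda_1^2/\mathrm{tr}\,\Sigma^2$, and leave-one-out cross-validation attains it. Thus, as $n\to\infty$, the non-strongly spiked eigenvalue condition is necessary and sufficient for uniformly consistent estimation. For normal populations with $p\ge3$, the order is the same for three or more classes, but is $1/n+\lambda_1^2/(\mathrm{tr}\,\Sigma^2+n\lambda_p^2)$ for two. A plug-in estimator attains both orders. The lower bounds hold even when the covariance matrices are equal and known.

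*AMS 2020 Mathematics Subject Classification.* 62H30, 62H12, 62C20.

*Key words and phrases.* Cross-validation, Euclidean distance classifier, minimax rate, multi-class classification, strongly spiked eigenvalue.

## §1. Introduction

Let $G_1,\dots,G_q$ be $p$-dimensional populations with means $\mu_k$ and covariance matrices $\Sigma_k$. From $G_k$ we observe $X_{k1},\dots,X_{kn_k}$, with sample mean $\bar X_k$ and unbiased sample covariance matrix $S_k$. The Euclidean distance classifier (Chan and Hall [5], Aoshima and Yata [1]) assigns $x$ to the class that minimizes
$$D_k(x)=\|x-\bar X_k\|^2-\mathrm{tr}(S_k)/n_k .$$
For a new observation $X$ from $G_1$, put $U_j=D_j(X)-D_1(X)$. The misclassification probability is
$$e_1=\Pr(U_j\le0\text{ for some }j\ne1),$$
where both $X$ and the training data are random. We write $L$ for the same probability conditional on the training data, so that $e_1=\mathrm EL$.

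Aoshima and Yata [1] obtained the asymptotic normality of $U_j$ under the non-strongly spiked eigenvalue (NSSE) condition $\lambda_{\max}(\Sigma_k)^2/\mathrm{tr}\,\Sigma_k^2\to0$. Watanabe et al. [17] estimated $e_1$ for two classes. Watanabe, Seo and Hyodo [18] treated several classes through joint asymptotic normality, assuming the NSSE condition for $\Sigma_1$ and further conditions on the means. The NSSE condition is restrictive: for six microarray data sets, Aoshima and Yata [2] estimated the above ratio to lie between 0.26 and 1. Ishii [11] studied the limit distribution of the discriminant function when the condition fails.

These results leave open whether a strong spike defeats only the normal approximation or every estimator of $e_1$. They also leave open whether the problem with three classes is harder than with two. We answer both questions by finding the order of the minimax mean squared error. For fixed $q$, sample sizes of order $n$, and covariance matrices comparable to $\Sigma$ in the sense of Section 2.1, the orders are as follows.

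| Populations (means unrestricted) | Minimax order | Attained by |
|---|---|---|
| moment condition (C1), $q\ge2$ | $1/n+\lambda_1^2/\mathrm{tr}\,\Sigma^2$ | cross-validation |
| normal, $q\ge3$, $p\ge3$ | $1/n+\lambda_1^2/\mathrm{tr}\,\Sigma^2$ | plug-in estimator (2.7) |
| normal, $q=2$, $p\ge3$ | $1/n+\lambda_1^2/(\mathrm{tr}\,\Sigma^2+n\lambda_p^2)$ | plug-in estimator (2.7) |

The bounds are non-asymptotic and require no relation between $p$ and $n$. For normal populations we also determine how the order improves when the means are separated.

Several other works are related. Hall and Pham [9] proved optimality of centroid-based rules for classification itself. Nakagawa [15] studied cross-validation when the dimension and sample sizes are large. Laber and Murphy [12] pointed out the non-regularity of the error of linear classifiers. Luo and Barber [13] proved that the expected risk of a learning algorithm is hard to assess when the algorithm is treated as a black box. Nachum et al. [14] gave lower bounds for $k$-fold cross-validation. In contrast, our lower bounds concern one explicit classifier and apply to all estimators. To our knowledge, no such bound was available for $e_1$.

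Section 2 gives the model, the upper bounds and the matching lower bounds. Section 3 evaluates the rates for some covariance structures, and Section 4 concludes.

## §2. Main results

### 2.1. Statistical model and some moments

Fix $q\ge2$ and $K\ge3$. We assume $n\ge5$ and $n\le n_k\le Kn$ for all $k$. The symbols $\lesssim$, $\asymp$ and the constants $c,C>0$ involve only $q$ and $K$. Let $\Sigma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$, and put $\tau^2=\mathrm{tr}\,\Sigma^2$. The data are
$$X_{kt}=\mu_k+Y_{kt},\quad Y_{kt}=\Sigma_k^{1/2}Z_{kt},\qquad X=\mu_1+Y,\quad Y=\Sigma_1^{1/2}Z .$$
The vectors $Z$ and $Z_{kt}$ are independent, identically distributed within each class, and have mean $0$ and covariance $I_p$. We use the following conditions, each required for all $k$.

- **(C1)** $\mathrm{var}(Z_{k1}^\top AZ_{k1})\le K\|A\|_F^2$ for every symmetric matrix $A$.
- **(C2)** $\lambda_{\max}(\Sigma_k)\le K\lambda_1$, $\ \mathrm{tr}\,\Sigma_k^2\le K\tau^2$ and $\mathrm{tr}(\Sigma_1\Sigma_k)\ge\tau^2/K$.
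- **(C3)** $G_k$ is normal and $K^{-1}\Sigma\preceq\Sigma_k\preceq K\Sigma$.

Condition (C1) is invariant under rotations. It holds for independent coordinates with fourth moments at most $K+1$, so it covers the model of [18]. It implies $\mathrm E(a\cdot Z_{k1})^4\le(K+1)\|a\|^4$. Condition (C3) implies (C1) and (C2) with $K^2$ in place of $K$.

Put $\delta_j=\mu_1-\mu_j$, $d_j=\|\delta_j\|^2$ and, as in [18], $\Delta_{1j}=\delta_j^\top\Sigma_1\delta_j$. Let $\mathcal P(\Sigma)$ be the family defined by (C1) and (C2). Let $\mathcal N(\Sigma,\Delta)$ be the family defined by (C3) and $\min_{j\ne1}\Delta_{1j}\ge\Delta$. The means are unrestricted in $\mathcal P(\Sigma)$ and in $\mathcal N(\Sigma,0)$. For a family $\mathcal F$, define
$$\mathcal R(\mathcal F)=\inf_{\hat e}\sup_{\mathcal F}\mathrm E(\hat e-e_1)^2,\qquad
\Delta_*=\begin{cases}\Delta+\lambda_p^2&(q=2),\\ \Delta&(q\ge3).\end{cases}$$

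Direct calculation gives
$$D_k(x)=\|x-\mu_k\|^2-2(x-\mu_k)\cdot\bar Y_k+Q_k,\qquad Q_k=\frac{\sum_{s\ne t}Y_{ks}\cdot Y_{kt}}{n_k(n_k-1)},\tag{2.1}$$
with $\mathrm EQ_k^2\lesssim\tau^2/n^2$. Hence
$$U_j=d_j+2\delta_j\cdot Y+N_j,\qquad \mathrm EN_j=0,\quad \mathrm EN_j^2\lesssim(\delta_j^\top\Sigma_j\delta_j+\tau^2)/n,\tag{2.2}$$
where $N_j=-2\delta_j\cdot\bar Y_j+2Y\cdot(\bar Y_1-\bar Y_j)+Q_j-Q_1$.

### 2.2. Projections of a sample mean

Under (C1) alone, $U_j$ need not be approximately normal. We therefore hold the test point fixed and use the randomness of the training sample.

In this subsection $\xi_1,\dots,\xi_m$ ($m\ge3$) are iid with mean $0$ and covariance $I_p$, and $\mathrm E(a\cdot\xi_1)^4\le(K+1)\|a\|^4$. Put $W=m^{-1/2}\sum_s\xi_s$ and $\psi(u)=\mathrm Ee^{iu\cdot\xi_1}$. By Taylor's formula there is $c_0=c_0(K)\in(0,1]$ with
$$|\psi(u)|\le e^{-\|u\|^2/4}\qquad(\|u\|\le2c_0).\tag{2.3}$$
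We call a random vector *bilinear* if each coordinate has the form $b_0+\sum_sb_s\cdot\xi_s+\sum_{s<t}\xi_s^\top M_{st}\xi_t$ with nonrandom coefficients.

**Lemma 1.** *Let $a,a'$ be unit vectors with $|a\cdot a'|\le1/2$, and let $R$ be bilinear. For all real $\theta,\theta'$,*
$$\Pr\big(|a\cdot W-\theta|\le\|R\|,\ |a'\cdot W-\theta'|\le\|R\|\big)\lesssim\mathrm E\|R\|^2+1/m .$$

*Proof.* Split the indices into three blocks of size at least $m/5$, and let $W_l$ be the part of $W$ coming from block $l$. Esseen's inequality [8] states that a random vector $V\in\mathbb R^2$ satisfies
$$\sup_v\Pr(\|V-v\|_\infty\le h)\lesssim h^2\int_{[-1/h,1/h]^2}|\mathrm Ee^{it\cdot V}|\,dt .$$
Apply it to $V=(a\cdot W_l,a'\cdot W_l)$, using (2.3) and $\|ta+t'a'\|^2\ge(t^2+t'^2)/2$. The supremum is $\lesssim h^2$ for $h\ge1/(c_0\sqrt m)$, and therefore $\lesssim h^2+1/m$ for all $h\ge0$.

Each term of $R$ misses at least one block, and distinct terms are orthogonal. Thus $R=R_1+R_2+R_3$, where $R_l$ does not involve block $l$ and $\mathrm E\|R_l\|^2\le\mathrm E\|R\|^2$. On the event in question, both inequalities hold with $3\|R_l\|$ in place of $\|R\|$ for some $l$. Condition on the variables outside block $l$, take $h=3\|R_l\|$, and sum over $l$. □

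The next lemma is a variance bound in the spirit of the theory of random projections (Diaconis and Freedman [7]).

**Lemma 2.** *Let $\nu$ be a measure of total mass at most one. Let $a(x)$ be unit vectors and $\theta(x)$ real numbers, and put*
$$\rho^2=\iint\{a(x)\cdot a(x')\}^2\,d\nu\,d\nu,\qquad \kappa=\sup_{\|h\|=1}\int\frac{|h\cdot a(x)|}{1+|\theta(x)|}\,d\nu .$$
*Let $R$ be bilinear. Let $J(x)$ be random indicators that equal $1\{a(x)\cdot W>\theta(x)\}$ whenever $|a(x)\cdot W-\theta(x)|>\|R\|$. Then*
$$\mathrm{var}\Big(\int J\,d\nu\Big)\lesssim\kappa^2+\rho^2+\mathrm E\|R\|^2+1/m .$$

*Proof.* We write $a,\theta$ for the values at $x$ and $a',\theta'$ for those at $x'$. Let $H$ be the distribution function with density proportional to $\{\sin(y/4)/y\}^4$. Its characteristic function $\hat H$ is $C^1$ and vanishes outside $[-1,1]$, and $|1\{y>0\}-H(y)|\lesssim(1+|y|)^{-3}$. Put $T=c_0\sqrt m$ and $H_x=H(T(a\cdot W-\theta))$. Then
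$$|J(x)-H_x|\lesssim1\{|a\cdot W-\theta|\le\|R\|\}+\sum_{l\ge1}l^{-4}\,1\{|a\cdot W-\theta|\le l/T\}.$$
The pairs with $|a\cdot a'|>1/2$ have measure at most $4\rho^2$. Hence Lemma 1 gives
$$\mathrm E\big[\nu\{x:|a\cdot W-\theta|\le\|R\|\}^2\big]\lesssim\mathrm E\|R\|^2+\rho^2+1/m,$$
and the same bound holds with $R$ replaced by the constant $l/T$. By Minkowski's inequality, $\mathrm E\{\int(J-H_x)d\nu\}^2\lesssim\mathrm E\|R\|^2+\rho^2+1/m$. It remains to bound the variance of $\int H_x\,d\nu$.

Fourier inversion gives
$$H_x-\mathrm EH_x=\int w_x(t)\big(e^{ita\cdot W}-\mathrm Ee^{ita\cdot W}\big)dt,\qquad w_x(t)=\frac{\hat H(t/T)e^{-it\theta}}{2\pi it}.$$
Decompose this as $\sum_sg_x(\xi_s)+r_x$, where the sum is the Hájek projection. With $u=ta/\sqrt m$,
$$g_x(\xi)=\int w_x(t)\psi(u)^{m-1}\{e^{iu\cdot\xi}-\psi(u)\}\,dt=\frac{\beta(x)\,a\cdot\xi}{\sqrt m}+O\Big(\frac{1+(a\cdot\xi)^2}{m}\Big),$$
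where $\beta(x)=(2\pi)^{-1}\int\hat H(t/T)e^{-it\theta}\psi(u)^{m-1}dt$. We have $|d\psi(u)/dt|\le|t|/m$, so (2.3) and one integration by parts give $|\beta(x)|\lesssim1/(1+|\theta|)$. Consequently
$$\mathrm{var}\Big(\sum_s\int g_x(\xi_s)\,d\nu\Big)\lesssim\Big\|\int\beta a\,d\nu\Big\|^2+\frac1m\lesssim\kappa^2+\frac1m .$$

For the remainder, put $u'=t'a'/\sqrt m$, $A=\psi(u+u')$ and $B=\psi(u)\psi(u')$. Then
$$\mathrm Er_xr_{x'}=\iint w_x(t)w_{x'}(t')\{A^m-B^m-mB^{m-1}(A-B)\}\,dt\,dt'.$$
If $|a\cdot a'|\le1/2$, then by (2.3) the expression in braces is at most $m^2|A-B|^2e^{-(t^2+t'^2)/24}$ in modulus. Moreover,
$$A-B=\mathrm E(e^{iu\cdot\xi_1}-1)(e^{iu'\cdot\xi_1}-1)-\{\psi(u)-1\}\{\psi(u')-1\},$$
so that $m|A-B|\lesssim|tt'|\{|a\cdot a'|+(|t|+|t'|)/\sqrt m\}$. Therefore $|\mathrm Er_xr_{x'}|\lesssim(a\cdot a')^2+1/m$. This also holds if $|a\cdot a'|>1/2$, because $\mathrm Er_x^2\le1$. Integration gives $\mathrm E(\int r_x\,d\nu)^2\lesssim\rho^2+1/m$. □

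### 2.3. The cross-validation estimator

Let $J_t$ be the indicator that $X_{1t}$ is misclassified by the rule built without $X_{1t}$, and put $\hat e_{\rm CV}=n_1^{-1}\sum_tJ_t$.

**Theorem 1.** *Under (C1) and (C2), for all mean vectors,*
$$\mathrm E(\hat e_{\rm CV}-e_1)^2\lesssim\frac1n+\frac{\lambda_1^2}{\tau^2}.$$

*Proof.* By scale invariance take $\tau=1$. Write $\lambda=\lambda_1\le1$ and $\eta^2=1/n+\lambda^2$.

*Step 1: distant classes.* Suppose $d_j>1$. Use (2.2), with the fourth moment of $\delta_j\cdot Y$ and the second moment of $N_j$. This gives
$$\Pr(U_j\le0)\lesssim\frac{(\lambda d_j)^2}{d_j^4}+\frac{\lambda d_j+1}{nd_j^2}\lesssim\eta^2,$$
and likewise with $n_1-1$ in place of $n_1$. Deleting class $j$ therefore changes $L$ and $\hat e_{\rm CV}$ by variables in $[0,1]$ with mean $O(\eta^2)$. If only $G_1$ remains, both quantities vanish. So we may assume that $d_j\le1$ for all $j$.

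*Step 2: the directions of the test points.* Put
$$A_k(x)=\Sigma_k^{1/2}(x-\mu_k),\qquad \ell_k=\|A_k\|,\qquad a_k=A_k/\ell_k,\qquad \mathcal E_k=\{x:\ell_k(x)^2\ge1/(2K)\}.$$
We have $A_k(X)=v_k+B_kZ$ with $v_k=\Sigma_k^{1/2}\delta_k$ and $B_k=\Sigma_k^{1/2}\Sigma_1^{1/2}$. By (C2), $\|v_k\|^2\lesssim\lambda d_k$, $\|B_k\|_{\rm op}\lesssim\lambda$ and $1/K\le\|B_k\|_F^2\le K$. Hence $\mathrm E\ell_k(X)^2\ge1/K$, while (C1) gives $\mathrm{var}\{\ell_k(X)^2\}\lesssim\lambda^2$. For an independent copy $X'$ of $X$,
$$\mathrm E\{A_k(X)\cdot A_k(X')\}^2=\|v_kv_k^\top+B_kB_k^\top\|_F^2\lesssim\lambda^2 .$$
It follows that
$$\Pr(X\notin\mathcal E_k)\lesssim\lambda^2,\qquad \mathrm E\big[\{a_k(X)\cdot a_k(X')\}^2;\ X,X'\in\mathcal E_k\big]\lesssim\lambda^2.\tag{2.4}$$

*Step 3: the variance of $L$.* We claim that
$$\mathrm{var}(L)\lesssim\eta^2.\tag{2.5}$$
By the Efron–Stein inequality [4], it suffices to bound, for each $k$, the expected variance of $L$ given all samples except the $k$-th. The test points outside $\mathcal E_k$ contribute at most $C\lambda^2$ to $L$. We apply Lemma 2 with $\xi_s=Z_{ks}$ and $R=C\sqrt n\,Q_k$, so that $\mathrm ER^2\lesssim1/n$. By (2.1),
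$$D_k(x)=\|x-\mu_k\|^2-2\ell_k(x)\,a_k(x)\cdot W/\sqrt{n_k}+Q_k .$$

For $k=1$, let $\nu$ be $G_1$ restricted to $\mathcal E_1$, and take
$$J=1\{D_1\ge\min_{j\ne1}D_j\},\qquad a=-a_1,\qquad \theta(x)=\frac{\sqrt{n_1}\{\min_{j\ne1}D_j(x)-\|x-\mu_1\|^2\}}{2\ell_1(x)}.\tag{2.6}$$
Then $\rho\lesssim\lambda$ by (2.4), and $\kappa\lesssim\lambda$ because $v_1=0$.

For $k\ne1$, a point with $D_j\le D_1$ for some $j\ne1,k$ is misclassified whatever the $k$-th sample is. Let $\nu$ be $G_1$ restricted to the other points of $\mathcal E_k$. Take $J=1\{D_k\le D_1\}$, $a=a_k$ and $\theta=\sqrt{n_k}\,\{\|x-\mu_k\|^2-D_1(x)\}/(2\ell_k)$. Again $\rho\lesssim\lambda$. Write
$$\|X-\mu_k\|^2-D_1(X)=d_k+N^\circ,\qquad N^\circ=2\delta_k\cdot Y+2Y\cdot\bar Y_1-Q_1,$$
so that $\mathrm E(N^\circ)^2\lesssim\lambda d_k+1/n$. If $d_k=0$, then $\kappa\lesssim\lambda$. Otherwise, splitting at $|N^\circ|=d_k/2$ gives
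$$\mathrm E\kappa^2\lesssim\lambda^2+\|v_k\|^2\,\mathrm E\big(1+\sqrt n\,|d_k+N^\circ|\big)^{-2}\lesssim\lambda^2+\lambda d_k\min\Big\{1,\frac{\lambda}{d_k}+\frac1{nd_k^2}\Big\}.$$
The right side is $\lesssim\lambda^2+\lambda/\sqrt n\lesssim\eta^2$. Lemma 2 now proves (2.5). The proof also applies with $n_1-1$ in place of $n_1$.

*Step 4: adding one observation.* Consider the rule built from a reduced first sample of size $m\in\{n_1-1,n_1-2\}$, with the other samples unchanged. Let $f(x,y)=1$ if adding $y$ to the first sample changes the error indicator at $x$, and $f(x,y)=0$ otherwise.

Let $x,y,x',y'$ be random vectors with law $G_1$, jointly independent of the reduced training data. Suppose that each of $(x,y)$, $(x',y')$ and $(x,x')$ is an independent pair. We claim that
$$\mathrm Ef(x,y)f(x',y')\lesssim\eta^2.\tag{$*$}$$
By (2.1), adding $y$ changes $D_1(x)$ by
$$F(x,y)=\frac{2}{m+1}\{(x+y-2\mu_1)\cdot\bar Y_1-(x-\mu_1)\cdot(y-\mu_1)-Q_1\},$$
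where $\bar Y_1$ and $Q_1$ refer to the reduced sample. Thus $\mathrm EF(x,y)^2\lesssim n^{-2}$.

If $x\in\mathcal E_1$ and $f(x,y)=1$, then $|D_1(x)-\min_{j\ne1}D_j(x)|\le|F(x,y)|$. In the notation (2.6) for the reduced sample, this implies
$$|a(x)\cdot W-\theta(x)|\lesssim\sqrt n\,(|Q_1|+|F(x,y)|).$$
By (2.4), except with probability $O(\lambda^2)$, both $x$ and $x'$ lie in $\mathcal E_1$ and $|a(x)\cdot a(x')|\le1/2$. Condition on $x,y,x',y'$ and the other samples. Lemma 1 with $R=C\sqrt n\,(Q_1,F(x,y),F(x',y'))$ then gives $(*)$.

*Step 5: conclusion.* We use the classical two-point deletion argument (see Devroye and Wagner [6]), but keep the product in $(*)$. Let $L_t$ be the conditional error of the rule built without $X_{1t}$. Put $e_1'=\mathrm EL_1$ and $\alpha_t=J_t-L_t$. Then
$$\hat e_{\rm CV}-e_1=\frac1{n_1}\sum_t\alpha_t+\frac1{n_1}\sum_t(L_t-e_1')+(e_1'-e_1).$$
The second term has mean square $O(\eta^2)$ by (2.5). For the third, $(*)$ gives $(e_1'-e_1)^2\le\mathrm Ef(X,X_{11})f(X',X_{11})\lesssim\eta^2$.

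The first term has mean square at most $1/n+|\mathrm E\alpha_1\alpha_2|$. Define $\alpha_1^\circ,\alpha_2^\circ$ like $\alpha_1,\alpha_2$, but using the rule built without both $X_{11}$ and $X_{12}$. The variables $\alpha_1$ and $\alpha_1^\circ$ have mean zero given everything except $X_{11}$, and $\alpha_2^\circ$ does not involve $X_{11}$. The same holds with the indices interchanged. Hence
$$\mathrm E\alpha_1\alpha_2=\mathrm E(\alpha_1-\alpha_1^\circ)(\alpha_2-\alpha_2^\circ).$$
Since $|\alpha_1-\alpha_1^\circ|\le f(X_{11},X_{12})+\int f(x,X_{12})\,dG_1(x)$, and symmetrically for $\alpha_2$, this expectation is bounded in modulus by four terms of the form $(*)$. □

### 2.4. A plug-in estimator for normal populations

For $b=(b_2,\dots,b_q)$ and a positive semidefinite matrix $\Gamma$, define
$$\Psi(b,\Gamma)=\Pr(b_j+2g_j\le0\text{ for some }j),\qquad (g_2,\dots,g_q)\sim N(0,\Gamma).$$
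We use two statistics that also appear in [18]:
$$\hat d_j=\|\bar X_1-\bar X_j\|^2-\frac{\mathrm{tr}\,S_1}{n_1}-\frac{\mathrm{tr}\,S_j}{n_j},\qquad V_{jj'}=(\bar X_1-\bar X_j)^\top S_1(\bar X_1-\bar X_{j'}).$$
Our estimator is
$$\hat e_{\rm P}=\Psi(\hat d,V).\tag{2.7}$$
Unlike the estimator of [18], it uses $V$ without bias correction or truncation. The matrix $V$ is always positive semidefinite.

**Lemma 3.** *If $A$ and $A'$ have the same size and columns $f_j\ne0$ and $f_j'$, then*
$$|\Psi(b,A^\top A)-\Psi(b',A'^\top A')|\lesssim\sum_j\frac{|b_j-b_j'|+\|f_j-f_j'\|}{\|f_j\|}.$$

*Proof.* Let $z$ be a standard normal vector. It suffices to bound, for one pair of columns, the probability that exactly one of $b+2f\cdot z\le0$ and $b'+2f'\cdot z\le0$ occurs. We may assume $\|f\|=1$ and $\|f-f'\|\le1/2$. Write $f'=\alpha f+f_\perp$ with $f_\perp\perp f$. Given $f_\perp\cdot z$, the probability equals
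$$\Big|\Phi\Big(-\frac b2\Big)-\Phi\Big(-\frac{b'+2f_\perp\cdot z}{2\alpha}\Big)\Big|\lesssim|\alpha-1|+|b-b'|+|f_\perp\cdot z| .$$
Now take expectations. □

**Theorem 2.** *Let $p\ge3$ and $\Delta\ge0$. On $\mathcal N(\Sigma,\Delta)$,*
$$\mathrm E(\hat e_{\rm P}-e_1)^2\lesssim\frac1n+\frac{\lambda_1^2}{\tau^2+n\Delta_*}.$$

*Proof.* Put $u_j=\Sigma_1^{1/2}(\bar X_1-\bar X_j)$, $\Gamma=(u_j\cdot u_{j'})$ and $b_j=D_j(\mu_1)-D_1(\mu_1)$. Then $U_j=b_j+2u_j\cdot Z$, so $L=\Psi(b,\Gamma)$. Define
$$\bar\Gamma=\mathrm E\Gamma,\qquad s_j^2=\bar\Gamma_{jj}\asymp\Delta_{1j}+\tau^2/n,\qquad \bar e=\Psi(d,\bar\Gamma),\qquad \varepsilon=\lambda_1/\sqrt n .$$
We bound the mean square distance of both $L$ and $\hat e_{\rm P}$ from $\bar e$. This suffices, since $(e_1-\bar e)^2\le\mathrm E(L-\bar e)^2$.

*Any number of classes.* By (2.1),
$$b_j-d_j=-2\delta_j\cdot\bar Y_j+Q_j-Q_1,\qquad \hat d_j-d_j=2\delta_j\cdot(\bar Y_1-\bar Y_j)-2\bar Y_1\cdot\bar Y_j+Q_1+Q_j .$$
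Therefore
$$\mathrm E(b_j-d_j)^2+\mathrm E(\hat d_j-d_j)^2\lesssim s_j^2/n.\tag{2.8}$$

The entries of $(u_2,\dots,u_q)$ are jointly normal, and their covariance matrix has operator norm $O(\varepsilon^2)$. The Araki–Yamagami inequality [3] states that
$$\|(A^\top A)^{1/2}-(B^\top B)^{1/2}\|_F\le\sqrt2\,\|A-B\|_F .$$
So $\Gamma^{1/2}$ is a Lipschitz function of $(u_2,\dots,u_q)$. With $\bar A=\mathrm E\Gamma^{1/2}$, the Gaussian Poincaré inequality [4] gives $\mathrm E\|\Gamma^{1/2}-\bar A\|_F^2\lesssim\varepsilon^2$. Since $\bar\Gamma-\bar A^2=\mathrm E(\Gamma^{1/2}-\bar A)^2$, we also have $\|\bar\Gamma^{1/2}-\bar A\|_{\rm op}\le\|\bar\Gamma-\bar A^2\|_{\rm op}^{1/2}\lesssim\varepsilon$. Thus
$$\mathrm E\|\Gamma^{1/2}-\bar\Gamma^{1/2}\|_F^2\lesssim\varepsilon^2.\tag{2.9}$$

Next, take a polar decomposition $(u_2,\dots,u_q)=O\Gamma^{1/2}$, with $O$ a partial isometry. Then $V=\Gamma^{1/2}\Omega\Gamma^{1/2}$, where
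$$\Omega=I+O^\top(\Sigma_1^{-1/2}S_1\Sigma_1^{-1/2}-I)O\succeq0 .$$
The Wishart matrix $S_1$ is independent of the sample means. Hence $\|\Omega-I\|_F^2$ has conditional expectation $O(1/n)$ given those means. Apply Lemma 3 with $A=\bar\Gamma^{1/2}$, and with $A'=\Gamma^{1/2}$ or $A'=\Omega^{1/2}\Gamma^{1/2}$. By (2.8) and (2.9),
$$\mathrm E(L-\bar e)^2+\mathrm E(\hat e_{\rm P}-\bar e)^2\lesssim\frac1n+\frac{\varepsilon^2}{\min_js_j^2}.\tag{2.10}$$
This proves the theorem for $q\ge3$, and also for $q=2$ when $s_2\ge\lambda_p$.

*Two classes.* Drop the subscript $2$ from $b,d,\hat d,s,u$, and suppose that $r=s/\lambda_p<1$. It suffices to replace the right side of (2.10) by $1/n+\varepsilon^2/\lambda_p^2$. Note that $d\lesssim s^2/\lambda_p$.

Let $(\beta,\omega)$ denote either $(b,\|u\|)$ or $(\hat d,V^{1/2})$. We must compare $\Phi(-\beta/2\omega)$ with $\Phi(-d/2s)$. The bounds above give $\mathrm E(\beta-d)^2\lesssim s^2/n$ and $\mathrm E(\omega-s)^2\lesssim\varepsilon^2+s^2/n$. On $\{\omega\ge s/4\}$,
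$$\Big|\frac\beta\omega-\frac ds\Big|\lesssim\frac{|\beta-d|}{s}+\frac{|\omega-s|}{\lambda_p},$$
and the right side has mean square $O(1/n+\varepsilon^2/\lambda_p^2)$. The event $\{\omega<\|u\|/2\}$ has probability $O(1/n)$.

On the remaining event, $\|u\|<s/2$ and the difference is $\lesssim|\beta|/\|u\|+r$. Expanding $b$ and $\hat d$ in terms of $\bar X_1-\bar X_2$ gives
$$\frac{|\beta|}{\|u\|}\lesssim\frac{\|u\|}{\lambda_p}+\|\bar Z_1\|+\frac{\mathrm{tr}\,S_1+\mathrm{tr}\,S_2}{n\|u\|}.$$
We bound the $L^{5/2}$ norm of each term. The first has norm $O(r)$. The second has norm $O(\sqrt{p/n})$, and $\sqrt{p/n}\le\tau/(\sqrt n\lambda_p)\lesssim r$. In the third, the traces are independent of $u$ and have norm $O(\sqrt p\,\tau)$. Also $\mathrm{cov}(u)\succeq c\lambda_p^2I/n$, so Anderson's inequality and $p\ge3$ show that $1/\|u\|$ has norm $O\{\sqrt n/(\lambda_p\sqrt p)\}$. The third term therefore has norm $O(r)$ as well.

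Finally, Gaussian concentration [4] and (2.9) give $\Pr(\|u\|<s/2)\lesssim e^{-cs^2/\varepsilon^2}$. By Hölder's inequality, the remaining event contributes at most $Cr^2e^{-cs^2/(5\varepsilon^2)}\lesssim\varepsilon^2/\lambda_p^2$. □

### 2.5. Lower bounds and minimax rates

We apply Le Cam's two-point method [16] along a path.

**Lemma 4.** *For $t\in[0,1]$, let $\pi_t$ be a prior on $\mathcal F$ under which $e_1$ has a constant value $e(t)$. Let $P_t$ be the resulting law of the training data. Suppose that $\|\sqrt{dP_t}-\sqrt{dP_{t'}}\|_2\le\Lambda|t-t'|$ for some $\Lambda\ge1$. Then $\mathcal R(\mathcal F)\gtrsim\{e(1)-e(0)\}^2/\Lambda^2$.*

*Proof.* Divide $[0,1]$ into $\lceil4\Lambda\rceil$ equal intervals. Across one of them, $e(t)$ changes by $\gamma\ge|e(1)-e(0)|/(5\Lambda)$. The laws at its endpoints are within total variation distance $1/4$. For every estimator, the average of the two risks is therefore at least $(\gamma^2/8)(3/4)$. □

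For the regular families used below, the hypothesis on $P_t$ holds when the Fisher information for $t$ is at most $\Lambda^2$.

**Theorem 3.** *For all $p\ge1$,*
$$\mathcal R(\mathcal P(\Sigma))\gtrsim\frac1n+\frac{\lambda_1^2}{\tau^2}.$$
*For $p\ge3$ and $0\le\Delta\le\lambda_1^2$,*
$$\mathcal R(\mathcal N(\Sigma,\Delta))\gtrsim\frac1n+\frac{\lambda_1^2}{\tau^2+n\Delta_*}.$$
*Both bounds remain valid when $\Sigma_1=\dots=\Sigma_q=\Sigma$ is known.*

*Proof.* Take $\Sigma_k=\Sigma$ and $\mu_1=0$. Let $h_1,\dots,h_p$ be orthonormal eigenvectors of $\Sigma$, and put $w=\tau/\sqrt n$. By (2.2), a class with a fixed and sufficiently distant mean changes $e_1$ by an arbitrarily small amount. Hence each construction below also applies to any larger number of classes. The letter $M$ denotes a large constant depending only on $K$.

*The term $1/n$.* Take two normal classes and, for $t\in[1,M]$,
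$$\delta_2=\sum_i\pm(tc_i)^{1/2}h_i,\qquad c_i=\lambda_11\{i=1\}+w\lambda_i^2/\tau^2 .$$
The signs are independent and uniform, as is usual in signal detection [10]. By reflection symmetry, $e_1$ does not depend on them. We have $d_2=t(\lambda_1+w)$ and $\lambda_1^2\le\Delta_{12}\le\lambda_1d_2$, so the constraint $\Delta_{12}\ge\Delta$ holds.

At $t=M$, (2.2) and Chebyshev's inequality give $e_1\le C/M$. At $t=1$, use $L=\Phi(-b_2/2\|u_2\|)$ from the proof of Theorem 2. Here $d_2\lesssim s_2$, so $\mathrm Eb_2^2\lesssim s_2^2$. The Paley–Zygmund inequality gives $\Pr(\|u_2\|\ge s_2/2)\ge c$. Thus $b_2/\|u_2\|\le C$ with probability at least $c/2$, and $e_1\gtrsim1$. For large $M$, the two values of $e_1$ differ by a positive constant.

The statistics $(n_2/\lambda_i)^{1/2}h_i\cdot\bar X_2$ are sufficient and independent. Their laws are $\frac12N(\sqrt y,1)+\frac12N(-\sqrt y,1)$ with $y=t\gamma_i$, where $\gamma_i=n_2c_i/\lambda_i$. The information for $y$ in this mixture is at most $1/(4y)$, its value when the sign is observed. The score is $-\frac12+x\tanh(\sqrt y\,x)/(2\sqrt y)$, whose second term lies in $[0,x^2/2]$. So for $y\le1$ the information is at most $\mathrm Ex^4/4\le5/2$, and this bound then holds for all $y$. The total information for $t$ is at most
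$$\frac{\gamma_1}{4}+\frac52\sum_{i\ge2}\gamma_i^2\lesssim n .$$
Lemma 4 gives the lower bound $c/n$ for both families.

*The second term.* Put $\sigma^2=\Delta_*+w^2$, with $\Delta_*=0$ in the case of $\mathcal P(\Sigma)$. We must prove the lower bound $c\lambda_1^2/(n\sigma^2)$. This quantity is $O(1/n)$ if $\sigma>\lambda_1/M^2$ or $n<M^2$. So assume that $\sigma\le\lambda_1/M^2$ and $n\ge M^2$. Consider
$$\delta_j=t_j\sigma\lambda_1^{-1/2}h_1+\alpha h_p,\qquad |t_j|\le M,\quad \alpha^2\le\sqrt M\sigma,\quad \lambda_p\alpha^2\le\sqrt M\sigma^2 .$$
Put $\zeta=h_1\cdot Z$. Then (2.2) gives
$$U_j/\sigma=\alpha^2/\sigma+2t_j\zeta+E_j,\qquad (\mathrm EE_j^2)^{1/2}\le CM^{1/4},\tag{2.11}$$
with $C$ independent of $M$. Indeed, $\sigma E_j=t_j^2\sigma^2/\lambda_1+2\alpha h_p\cdot Y+N_j$, and these three terms have $L^2$ norms $O(\sigma)$, $O(M^{1/4}\sigma)$ and $O(\sigma)$.

The Fisher information for $t_j$ is a constant multiple of $n_j\sigma^2/\lambda_1^2\ge1$, provided that the law of $\zeta$ has finite information for location. By Lemma 4, it suffices to move one $t_j$ within $[-M,M]$ so that $e_1$ changes by a positive constant. In the following three cases, the limits are taken as $M\to\infty$. By (2.11) they are uniform in $n,p,\Sigma$ and $\Delta$.

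(a) *Two normal classes.* Here $\lambda_p\le\sigma$, so we may take $\alpha^2=\sqrt M\sigma$. Move $t_2$ from $1$ to $M$. Along the path, $\Delta_{12}\ge\sigma^2\ge\Delta$. At $t_2=1$ the constant term dominates (2.11), and $e_1\to0$. At $t_2=M$ the term $2M\zeta$ dominates, and $e_1\to1/2$.

(b) *Three normal classes.* If $\Delta\ge\lambda_p^2$, the bound from (a) already has the required order. Otherwise take $\alpha^2=\Delta/\lambda_p\le\sigma$, which ensures $\Delta_{1j}\ge\Delta$. Fix $t_2=M$ and move $t_3$ from $M$ to $-M$. At $t_3=M$, both $U_2$ and $U_3$ have the sign of $\zeta$ with probability tending to one, so $e_1\to1/2$. At $t_3=-M$, they have opposite signs with probability tending to one, so $e_1\to1$.

(c) *Two skewed classes in $\mathcal P(\Sigma)$.* Let the coordinates of $Z$ and $Z_{kt}$ in the basis $(h_i)$ be independent standardized gamma variables with shape $6$. This law has fourth moment $4$, so (C1) holds. It has finite information for location, and its median differs from its mean. Take $\alpha=0$ and move $t_2$ from $-M$ to $M$. The values of $e_1$ at the endpoints tend to $\Pr(\zeta>0)$ and $\Pr(\zeta<0)$, which are different. □

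Combining Theorems 1–3, we obtain the minimax rates.

**Corollary 1.** *For all $p\ge1$,*
$$\mathcal R(\mathcal P(\Sigma))\asymp\frac1n+\frac{\lambda_1^2}{\mathrm{tr}\,\Sigma^2}.$$
*For $p\ge3$ and $0\le\Delta\le\lambda_1^2$,*
$$\mathcal R(\mathcal N(\Sigma,\Delta))\asymp\frac1n+\frac{\lambda_1^2}{\mathrm{tr}\,\Sigma^2+n\Delta_*}.$$
*These orders are attained by $\hat e_{\rm CV}$ and $\hat e_{\rm P}$, respectively. Neither estimator uses $\Sigma$, $\Delta$ or $K$.*

Now let $n\to\infty$, with $p$ and $\Sigma$ depending arbitrarily on $n$. A uniformly consistent estimator over $\mathcal P(\Sigma)$ exists if and only if $\lambda_1^2/\mathrm{tr}\,\Sigma^2\to0$. The same criterion holds for three or more normal classes with $p\ge3$ and unrestricted means. Since $\lambda_1^4\le\mathrm{tr}\,\Sigma^4\le\lambda_1^2\,\mathrm{tr}\,\Sigma^2$, this criterion is equivalent to $\|\Sigma^2\|_F=o(\|\Sigma\|_F^2)$, the form in which the NSSE condition appears in (A3) of [18].

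## §3. Examples

Table 1 evaluates Corollary 1 for $p\ge3$ and unrestricted means. Here $\mathbf 1$ is the vector of ones and $\gamma>0$.

**Table 1: Order of the minimax mean squared error**

| $\Sigma$ | Two normal classes | Three or more normal classes, or $\mathcal P(\Sigma)$ |
|---|---|---|
| $I_p$ | $1/n$ | $1/n+1/p$ |
| $\mathrm{diag}(p^\gamma,1,\dots,1)$ | $1/n+\min\{1,p^{2\gamma}/(p+n)\}$ | $1/n+\min\{1,p^{2\gamma-1}\}$ |
| $(I_p+\mathbf 1\mathbf 1^\top)/2$ | $\min\{1,p^2/n\}$ | $1$ |

The first row shows the cost of a third class. With identity covariance and fixed $p$, the error of two normal classes can be estimated uniformly at the parametric rate. With three classes, no estimator is uniformly consistent. For $q\ge3$, the order $1/n$ is attainable exactly when $p\gtrsim n$. The same rates hold for the matrix $(0.3^{|i-j|})$ used in the simulations of [18], since its eigenvalues are bounded above and away from zero.

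The last row shows that one common factor prevents uniformly consistent estimation, even for two normal classes, once $p\gtrsim\sqrt n$. This is not caused by overlap between the populations. Along path (a) in the proof of Theorem 3, the squared Mahalanobis distance is at least $\sigma/\lambda_p\gtrsim p/\sqrt n$. The Bayes error along that path therefore tends to zero when $p/\sqrt n\to\infty$.

## §4. Conclusion

We determined the order of the minimax mean squared error for estimating $e_1$, for a fixed number of classes with comparable sample sizes and covariance matrices. Under (C1) and (C2) with unrestricted means, the NSSE condition is exactly what uniform consistency requires as $n\to\infty$, and cross-validation is rate optimal. Under a strong spike, no choice of estimator removes the difficulty. One must restrict the populations or change the classifier, for example by the transformation of [2]. For normal populations with $p\ge3$, two classes can be strictly easier than three, and the estimator (2.7) is rate optimal in both cases.

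The lower bounds are worst-case statements over the means, and they concern $e_1$ rather than the conditional error $L$. We have not determined the sharp constants or their dependence on $q$.
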